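# Tracking the Likely Events of a Graphical Model over a Distributed Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network learned from distributed, streaming data is kept in order to answer queries. Existing guarantees for this task concern full assignments to all $n$ variables, and cost a factor of about $\sqrt n$ in communication for every parameter. Most queries, however, concern events far more likely than a full assignment.

We show that for every graph and every event of probability at least $p$, the factor $\sqrt n$ can be replaced by $\sqrt{\log(1/p)}$. For constant $p$, the leading cost of a table can also drop to the square root of its size, and the compelled edges of the graph determine how much of this saving is available. For trees and Naïve Bayes with $J$ values per variable, the leading factor falls from $n^{3/2}J^2$ to $nJ$. The algorithms rest on two dimension-free inequalities for networks with unbiased parameter noise. We prove lower bounds that match up to logarithmic factors for bounded tables, for decomposable models, and for each fixed graph.

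## 1 Introduction

Suppose that $k$ sites each observe a stream of records, and that a coordinator must keep a statistical model of all $m$ records seen so far. Forwarding every record is expensive, so the coordinator settles for an approximate model. Zhang, Tirthapura and Cormode [1] studied this problem for the maximum likelihood estimate (MLE) of a Bayesian network with a given graph. If the $i$th conditional probability table has $N_i$ cells, their best algorithm estimates the probability of a full assignment within a factor $e^{\pm\epsilon}$ using

$$O\Big(\Gamma\,\frac{\sqrt k}{\epsilon}\log m\Big)\text{ messages},\qquad \Gamma=\Big(\sum_i N_i^{2/3}\Big)^{3/2}.$$

For tables of equal size, $\Gamma$ is $\sqrt n$ times the number of cells. The reason is that a full assignment multiplies $n$ estimates, so each needs relative error $\epsilon/\sqrt n$.

The experiments in [1] test the model on different queries, namely events of probability at least $0.01$. This raises a question that, to our knowledge, has not been studied: *how much communication does it take to track the likely events of the model?*

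It is not evident that likely events are easier. Such an event can depend on every variable and every parameter. Nor can we simply count its occurrences, since its probability under the MLE need not be close to its frequency in the data.

Our approach is to make every row of every table an exactly unbiased probability vector. The errors then cancel on any fixed likely event, however large the network is. They do so even when the approximate model is at total variation distance nearly 1 from the MLE.

**Contributions.** Let $N=\sum_iN_i$. Let $R_i$ be the number of joint values of those parents of variable $i$ whose edges are *compelled*, meaning that they have the same direction in all Markov equivalent graphs.

— We prove two bounds on the variance of an arbitrary query under independent unbiased noise in the tables (Lemmas 4 and 6). Neither depends on the graph or on $n$.

— We give an algorithm that tracks each event of probability at least $p$ to relative error $\epsilon$ (Theorem 1). Its expected number of messages is

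$$O\Big(\Big(\Lambda\frac{\sqrt k}{\epsilon}+kN\Big)\log m\Big),\qquad \Lambda=\sum_i\min\Big\{N_i\sqrt{\log(1/p)},\ \sqrt{N_iR_i/p}\Big\}. \tag{1}$$

— We prove lower bounds for small $\epsilon$ and long streams (Theorems 2 and 3). For bounded tables, they show that the factor $n\sqrt{\log(1/p)}$ is necessary for every $p\ge2^{-n}$. For constant $p$ and any fixed graph, they show that $\sum_i\sqrt{N_iR_i}$ is the right dependence on the domain sizes. One consequence is that deleting an edge can make a model polynomially harder to track.

## 2 Prior and Related Work

The continuous distributed monitoring model was formalized by Cormode et al. [2]. Huang et al. [3] showed that a count can be tracked with $O((\sqrt k/\epsilon+k)\log m)$ messages, and later work handles adaptive streams [4, 5]. Our counters use random thresholds, as in [4]. The closest work is [1], which introduced the tracking of Bayesian networks through counters for their cells. Its bound is the best published one that we know of. Our lower bounds use sums of random bits held by the sites, following Woodruff and Zhang [6] and Huang and Yi [7].

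Sensitivity to parameter error has long been studied for Bayesian networks. Henrion et al. [8] found experimentally that diagnosis tolerates heavy noise, and Chan and Darwiche [9] bounded the effect of deterministic changes. For Dirichlet parameters, Van Allen et al. [10] derived the asymptotic variance of a query, and Hooper et al. [11] computed variances on a doubled network. Those methods evaluate a given query on a given network, whereas we need bounds that hold for all of them.

Lemma 4 is a hypercontractive inequality. For independent fair bits it follows from Bonami's theorem, and our induction adapts the usual tensorization argument (see [12]) to conditional probability tables.

Removing bias by truncating a series at random is a standard Monte Carlo device [13], which has been applied to reciprocals [14]. Lin et al. [15] use truncated series for nearly unbiased reciprocals in distributed streams. We need a version whose output is always a probability vector.

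## 3 Preliminaries

The nodes $1,\dots,n$ of the graph are in topological order. Node $i$ has parents $\mathrm{par}(i)$ and family $\mathrm{fam}(i)=\mathrm{par}(i)\cup\{i\}$. Its variable takes values in $\{0,\dots,J_i-1\}$, where $J_i\ge2$. Table $i$ has a *row* for each $u\in\mathrm{dom}(\mathrm{par}(i))$, and a *cell* $(x,u)$ for each value $x$ in that row. The maximum number of parents is $d$, so $d+1\le\log_2N$.

For a distribution $P$ and a function $f$, write $P(f)=\sum_xP(x)f(x)$. Events and partial assignments are identified with their indicators.

**Maximum Likelihood Estimate.** For a partial assignment $y$, let $F(y)$ count the observations so far that agree with $y$. The MLE $\hat P$ is the network with rows $\hat\theta_{i,u}(x)=F(x,u)/F(u)$. A row with $F(u)=0$ is taken to be uniform.

**Compelled Parents.** Put $S_i=\emptyset$ if $i$ has no parents. Otherwise let $v=\max\mathrm{par}(i)$, and put

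$$S_i=\begin{cases}S_v&\text{if }S_v\subseteq\mathrm{par}(i)\subseteq\mathrm{fam}(v),\\ \mathrm{par}(i)&\text{otherwise.}\end{cases}\tag{2}$$

Let $R_i=|\mathrm{dom}(S_i)|$, which is 1 when $S_i$ is empty. Recursion (2) is Chickering's labeling algorithm, so $S_i$ is exactly the set of parents joined to $i$ by compelled edges [16, Theorem 10]. Our proofs use only (2).

**Lemma 1.** *Let $s\in\mathrm{dom}(S_i)$ have $F(s)>0$. If $y$ is an assignment to $\mathrm{par}(i)$ or to $\mathrm{fam}(i)$ that extends $s$, then $\hat P(y)=\hat P(s)F(y)/F(s)$.*

*Proof.* Use induction on $i$. The claim for $\mathrm{par}(i)$ is trivial if $S_i=\mathrm{par}(i)$. Otherwise it follows by summing the claim for $\mathrm{fam}(v)$ over the variables outside $\mathrm{par}(i)$. Multiplying by $\hat\theta_{i,u}(x)$ gives the claim for $\mathrm{fam}(i)$, where both sides vanish if $F(u)=0$. ∎

**Communication Model.** Sites communicate only with the coordinator, and there is no shared clock. A site may start an exchange when it receives an observation, and the exchange ends before the next arrival. Messages are self-delimiting and name their site. Queries are answered without communication.

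**Our Objective: Approximating Likely Events.** We measure error as in relative $(p,\epsilon)$-approximations [17].

**Definition 1.** Let $0<\epsilon<1$ and $0<p\le1/2$. A protocol is an *$(\epsilon,p)$-tracker* if, for every fixed stream, time and event $E$, the coordinator's answer is within $\epsilon\max\{\hat P(E),p\}$ of $\hat P(E)$ with probability at least $3/4$.

The event is any set of full assignments, and the protocol does not know it in advance. The median of $O(\log(1/\delta))$ independent copies has failure probability at most $\delta$.

## 4 Distributed Streaming Query Approximation

### 4.1 Strawman: Using Ratios of Counters

The example of $n$ independent fair bits motivates our design. Suppose that numerators and denominators have separate counters of relative error $\eta$, as in [1]. The total mass of the model is then a product of $n$ factors $1\pm O(\eta)$, so even the certain event has an error that grows with $n$.

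Normalizing each row repairs this, but a ratio of unbiased counters is generally biased. A common bias $\beta$ in the bits moves the probability of their majority by order $\beta\sqrt n$. We therefore want rows that are both normalized and unbiased.

### 4.2 Master Algorithm Using Unbiased Rows

Each site reports when its local count of a cell reaches $1,2,4,\dots$. This gives the coordinator deterministic *coarse counts* with $F/2\le\bar F\le F$. For $s\in\mathrm{dom}(S_i)$, it obtains $\bar F(s)$ by summing over the cells of table $i$ that extend $s$.

A specific algorithm supplies, for each cell, a nondecreasing function $\lambda(x,u)$ of the coarse counts. The cell's *step* $w$ is the largest power of two not exceeding

$$\max\big\{1,\ \min\{\bar F(x,u)/(40k),\ \lambda(x,u)\}\big\}.$$

The coordinator announces each doubling of a step. Reports and announcements take $O(kN\log m)$ messages in all.

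A *fine counter* $A$ for a cell works in periods of constant step $w$. In each period, each site draws $U$ uniformly from $[0,1)$. It sends a tick whenever $\lfloor c/w+U\rfloor$ increases, where $c$ counts its arrivals in the cell during the period. The coordinator adds $w$ to $A$ for each tick.

**Lemma 2.** *For a cell with count $F$, we have $\mathbb EA=F$ and $\mathrm{Var}\,A\le k\lambda^2/3$, and always $|A-F|\le F/20$. An arrival causes a tick with probability at most $160k/F+2/\lambda$, where $F$, $\lambda$ and the step are first updated for that arrival.*

*Proof.* The periods are determined by the stream. Each site and period contributes an independent error of mean zero, magnitude at most $w$ and variance at most $w^2/4$. This error is zero if $w=1$. The steps are distinct powers of two, so in terms of the current step the total error has magnitude at most $2kw$ and variance at most $kw^2/3$. If $w>1$, then $w\le\min\{F/(40k),\lambda\}$. Finally, the tick probability is $1/w$. ∎

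The master algorithm combines several fine counters for each row.

> **INIT.** For each row independently, draw $T\ge0$ with $\Pr[T\ge l]=2^{-l}$. Start independent fine counters $A_0(x),\dots,A_{T+1}(x)$ for every cell $x$ of the row.
>
> **UPDATE.** Update the coarse counts and steps. Then pass the observation to the fine counters of its cell in each table.
>
> **QUERY($E$).** For each nonempty row, let $a_h=\sum_xA_h(x)$ and $\theta^{(h)}=A_h/a_h$, and set
> $$Z=\sum_{l=0}^T2^l\prod_{h=2}^{l+1}\Big(1-\frac{a_h}{a_0}\Big),\qquad W=\frac{a_1}{a_0}Z,\qquad\tilde\theta=(1-W)\theta^{(0)}+W\theta^{(1)}.$$
> Keep empty rows uniform. Return $\tilde P(E)$, where $\tilde P$ is the network with rows $\tilde\theta$.

Each cell has three fine counters in expectation. A message names a site, a cell and a copy, which takes $O(\log(kN))$ bits on average.

**Lemma 3.** *The rows $\tilde\theta$ are independent probability vectors with $\mathbb E\tilde\theta=\hat\theta$ and $|\tilde\theta(x)-\hat\theta(x)|\le\hat\theta(x)/5$. For a nonempty row $u$ and any $g$ with $\hat\theta(g)=0$,*

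$$\mathrm{Var}\,\tilde\theta(g)\le\frac{2k}{F(u)^2}\sum_x\lambda(x,u)^2g(x)^2.$$

*Proof.* Different rows use independent randomness, and each row sums to 1. By Lemma 2, $|1-a_h/a_0|\le2/19$. Hence $|Z-1|\le\sum_{l\ge1}(4/19)^l=4/15$. This gives $0\le W\le7/5$, and so $|1-W|+|W|\le9/5$. Each $\theta^{(h)}(x)$ has relative error at most $2/19$. Thus $\tilde\theta(x)$ has relative error below $1/5$, and in particular is nonnegative.

Now condition on $A_0$. Then $Z$ is independent of $A_1$ and has mean

$$\sum_{l\ge0}\big(1-F(u)/a_0\big)^l=a_0/F(u).$$

We have $\tilde\theta-\theta^{(0)}=Z\,(A_1-a_1\theta^{(0)})/a_0$, and $A_1-a_1\theta^{(0)}$ has mean $F(u)(\hat\theta-\theta^{(0)})$. So $\mathbb E\tilde\theta=\hat\theta$.

If $\hat\theta(g)=0$, then $\theta^{(h)}(g)=a_h^{-1}\sum_x(A_h(x)-F(x,u))g(x)$. By Lemma 2, its second moment is at most $(20/19)^2\,k\sum_x\lambda^2g^2/(3F(u)^2)$. We always have $W\ge\frac{19}{21}\cdot\frac{11}{15}>\frac35$, so $|1-W|\le2/5$ and $|W|\le7/5$. The triangle inequality in $L^2$ therefore loses a factor $(9/5)^2$, and $(36/19)^2/3<2$. ∎

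Call a random network $\tilde P$ an *unbiased perturbation* of a network $P$ if its rows are independent probability vectors whose means are the rows of $P$. By independence, $\mathbb E\tilde P(f)=P(f)$ for all $f$.

### 4.3 RELATIVE: The Same Relative Error in Every Cell

**Lemma 4.** *Let $\tilde P$ be an unbiased perturbation of $P$, and let $\eta^2\le1/2$. Suppose that every row satisfies*

$$\mathrm{Var}\,\tilde\theta(g)\le\eta^2\,\theta(|g|)^2\quad\text{whenever }\theta(g)=0.\tag{3}$$

*Put $q=1/(1-\eta^2)$. Then $\mathbb E[\tilde P(f)^2]\le P(f^q)^{2/q}$ for all $f\ge0$. In particular, every event satisfies*

$$\mathbb E[\tilde P(E)^2]\le P(E)^{2-2\eta^2}.$$

Condition (3) holds whenever each entry has standard deviation at most $\eta$ times its mean.

*Proof.* First take one row. The claim is trivial if $\theta(f)=0$, so scale to $\theta(f)=1$ and let $D=\theta(|f-1|)$. Since $\tilde\theta$ sums to 1, (3) gives $\mathbb E[\tilde\theta(f)^2]\le1+\eta^2D^2$. Jensen's inequality for the measure $f\theta$, followed by Pinsker's inequality, gives

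$$\ln\theta(f^q)\ge(q-1)\,\theta(f\ln f)\ge(q-1)D^2/2.$$

So $\theta(f^q)^{2/q}\ge e^{\eta^2D^2}$, which proves the claim for one row.

Now use induction on $n$. Let $Q$ and $\tilde Q$ be the networks on the first $n-1$ nodes. An assignment $y$ to these nodes selects a row $u(y)$ of the last table. Put $G(y)=\tilde\theta_{u(y)}(f(y,\cdot))$, so that $\tilde P(f)=\tilde Q(G)$, with $G$ independent of $\tilde Q$. With norms taken over the perturbation,

$$\|\tilde Q(G)\|_2^q\ \le\ \Big\|\sum_yQ(y)G(y)^q\Big\|_{2/q}\ \le\ \sum_yQ(y)\|G(y)\|_2^q\ \le\ P(f^q).$$

The first step is the induction hypothesis, conditioned on $G$. The second is Minkowski's inequality, valid because $q\le2$. The third is the one-row case. ∎

The rule RELATIVE sets $\lambda(x,u)=\eta\bar F(x,u)/\sqrt{2k}$.

**Lemma 5.** *Under RELATIVE, the rows of table $i$ satisfy (3) with $\theta=\hat\theta$. The table uses $O((N_i\sqrt k/\eta+kN_i)\log m)$ messages in expectation.*

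*Proof.* Lemma 3 bounds the variance by $\eta^2\sum_x\hat\theta(x)^2g(x)^2\le\eta^2\hat\theta(|g|)^2$. By Lemma 2, the $c$th arrival in a cell causes a tick with probability $O((k+\sqrt k/\eta)/c)$. Sum over $c\le m$ and over the cells. ∎

### 4.4 WEIGHTED: Coarser Counters for Unlikely Cells

A row that the model seldom visits should need less precision. The next lemma says how much less.

**Lemma 6.** *Let $\tilde P$ be an unbiased perturbation of $P$, and let $\rho>0$. Suppose that every row $u$ of every table satisfies*

$$\mathrm{Var}\,\tilde\theta_u(g)\le\frac{\rho}{\rho+P(u)}\,\theta_u(g^2)\quad\text{whenever }\theta_u(g)=0.\tag{4}$$

*Then $\mathrm{Var}\,\tilde P(f)\le\rho\,\big(P(f^2)-P(f)^2\big)$ for all $f$.*

*Proof.* Use induction on $n$, with $Q$, $\tilde Q$ and $u(y)$ as before. Write $f(y,x)=g(y)+h(y,x)$, where $g(y)=\theta_{u(y)}(f(y,\cdot))$. Then $P(f)=Q(g)$ and $P(f^2)=Q(g^2)+P(h^2)$.

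Let $h_{u,x}(y)=h(y,x)\mathbf 1[u(y)=u]$ and $H_u(x)=\tilde Q(h_{u,x})$. We have

$$\tilde P(f)=\tilde Q(g)+\sum_u\tilde\theta_u(H_u),\qquad\theta_u(H_u)=0.$$

Given $\tilde Q$, the terms of the sum are independent with mean zero. So (4) yields

$$\mathrm{Var}\,\tilde P(f)\le\mathrm{Var}\,\tilde Q(g)+\sum_{u,x}\frac{\rho\,\theta_u(x)}{\rho+P(u)}\,\mathbb E[H_u(x)^2].$$

The function $h_{u,x}$ vanishes outside an event of probability $P(u)$. By induction and Cauchy–Schwarz,

$$\mathbb E[H_u(x)^2]\le Q(h_{u,x})^2+\rho\,Q(h_{u,x}^2)\le(P(u)+\rho)\,Q(h_{u,x}^2).$$

The double sum is therefore at most $\rho P(h^2)$. Applying the induction hypothesis to $g$ completes the proof. ∎

The rule WEIGHTED sets $\lambda(x,u)=\frac12\sqrt{\rho\,\bar F(x,u)\bar F(s)/k}$, where $s$ is the restriction of $u$ to $S_i$.

**Lemma 7.** *Under WEIGHTED, the rows of table $i$ satisfy (4) with $P=\hat P$. The table uses $O((\sqrt{kN_iR_i/\rho}+kN_i)\log m)$ messages in expectation.*

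*Proof.* Empty rows are exact. For the others, the two bounds in Lemma 3 give

$$\mathrm{Var}\,\tilde\theta(g)\le\min\Big\{\frac1{25},\ \frac{\rho F(s)}{2F(u)}\Big\}\,\hat\theta(g^2).$$

By Lemma 1, $\hat P(u)\le F(u)/F(s)$. So the first term of the minimum proves (4) when $\hat P(u)\le\rho$, and the second proves it otherwise.

For the $t$th observation, let $c_t$ be the updated count of its cell and $c'_t$ the updated count of its value of $S_i$. Its tick probability is $O\big(k/c_t+\sqrt{k/(\rho c_tc'_t)}\big)$. Summing harmonic series gives $\sum_t1/c_t=O(N_i\log m)$ and $\sum_t1/c'_t=O(R_i\log m)$. By Cauchy–Schwarz, $\sum_t(c_tc'_t)^{-1/2}=O(\sqrt{N_iR_i}\log m)$. ∎

### 4.5 HYBRID: Choosing a Rule for Each Table

HYBRID sets $\eta=\epsilon/(6\sqrt{\ln(1/p)})$ and $\rho=\epsilon^2p/16$. For each table, it uses the rule with the smaller cost bound.

**Theorem 1.** *For every graph, HYBRID is an $(\epsilon,p)$-tracker with unbiased answers. Its expected number of messages over $m$ observations is bounded by (1).*

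*Proof.* The cost follows from Lemmas 5 and 7. Fix an event $E$ and let $v=\max\{\hat P(E),p\}$. Let $P'$ be the network with the estimated WEIGHTED tables and the exact RELATIVE tables, and put $t=P'(E)$. By Lemma 6,

$$\mathbb E[(t-\hat P(E))^2]\le\rho\hat P(E)\le\epsilon^2v^2/16.$$

It follows that $\mathbb E[\max\{t,p\}^2]\le(5v/4)^2$.

Given $P'$, the network $\tilde P$ is an unbiased perturbation of $P'$ that satisfies (3). By Lemma 4, the conditional variance of $\tilde P(E)$ is at most

$$t^{2-2\eta^2}-t^2\ \le\ 2\eta^2t^{2-2\eta^2}\ln\frac1t\ \le\ 2\eta^2p^{-2\eta^2}\ln\frac1p\cdot\max\{t,p\}^2\ \le\ \frac{\epsilon^2}{16}\max\{t,p\}^2.$$

For $t<p$, the middle step uses that $t^{2-2\eta^2}\ln(1/t)$ increases on $(0,1/2]$. The last step uses $2\eta^2\ln(1/p)=\epsilon^2/18$.

Adding the two contributions gives $\mathrm{Var}\,\tilde P(E)\le\frac{41}{256}\epsilon^2v^2$. Chebyshev's inequality finishes the proof. ∎

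The additive term $kN$ in (1) is dominated when $\epsilon^2k(1+pN_i/R_i)\le1$ for all $i$. For bounded tables this is the usual condition $k=O(1/\epsilon^2)$.

## 5 Special Cases and Extensions

### 5.1 Trees, Naïve Bayes and Decomposable Models

Call a graph *decomposable* if the parents of each node are pairwise adjacent. Rooted trees, including Naïve Bayes, are examples. In such a graph, (2) gives $S_i=\emptyset$ for every $i$, so $\Lambda\le\sum_i\sqrt{N_i/p}$.

The following table compares the coefficients of $\frac{\sqrt k}{\epsilon}\log m$ when each variable has at most $J$ values.

| Network | Full assignments [1] | Events of constant probability |
|---|---|---|
| Any graph | $n^{3/2}J^{d+1}$ | $nJ^{d+1/2}$ |
| Decomposable | $n^{3/2}J^{d+1}$ | $nJ^{(d+1)/2}$ |
| Tree or Naïve Bayes | $n^{3/2}J^2$ | $nJ$ |

### 5.2 Conditional Queries and Classification

Let $\epsilon\le1/2$, and suppose that the evidence $e$ has $\hat P(e)\ge p$. For any event $H$, successful answers for $H\cap e$ and for $e$ each have error at most $\epsilon\hat P(e)$. Their ratio is then within $4\epsilon$ of $\hat P(H\mid e)$. With $J$ classes, $O(\log(J/\delta))$ copies of the tracker therefore find a class whose posterior is within $8\epsilon$ of the best, with probability $1-\delta$.

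If the evidence consists of the values of $r$ fixed variables drawn from $\hat P$, then $\hat P(e)\ge\delta J^{-r}$ except with probability $\delta$. So we may take $\Lambda\le N\sqrt{r\log J+\log(1/\delta)}$. The overhead per parameter depends on how many variables are observed, regardless of how many are summed out.

## 6 Lower Bounds

We bound the expected number of bits that any tracker sends on a worst-case stream of length at most $m$. At a constant factor in cost, we assume that each answer fails with probability at most $10^{-5}$. Throughout, $c>0$ is a sufficiently small absolute constant.

### 6.1 Recovering Sums of Signs

Give each site $j$ an independent uniform vector $\sigma_j$ of signs. Partition the coordinates into *groups*, in the same way at every site. The stream consists of *stages*. In each stage, sites $1,\dots,k$ in turn receive a list of observations determined by their own signs. Each group is *tested* at the end of one stage, and each stage ends with at least one test.

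**Lemma 8.** *For a group $G$ and an independent uniform $\xi\in\{\pm1\}^G$, let $Y=\sum_j\sum_{h\in G}\xi_h\sigma_{j,h}$. Suppose that at each test the coordinator, given $\xi$, can estimate $Y$ within $0.1\sqrt{k|G|}$ with probability $1-10^{-4}$. Then the expected communication is $\Omega(V)$ bits, where $V$ is the total number of signs.*

*Proof.* Let $\omega$ be the protocol's randomness. Let $\Pi$ record the messages, their directions, which of them start exchanges, and how many belong to each stage.

During an exchange started by site $j'$, any other site $j$ has received its lists for all earlier stages. It has received its current list exactly if $j<j'$. So, for fixed $\omega$, whether site $j$ behaves as $\Pi$ prescribes depends on $\sigma_j$ alone. Hence the vectors $\sigma_j$ are independent given $(\Pi,\omega)$.

Fix $G$ and put $b=\sqrt{k|G|}$. Since $\mathbb EY^4\le3b^4$, clipping $Y$ to $[-10b,10b]$ changes it by at most $\sqrt{0.03}\,b$ in $L^2$. The estimate, clipped in the same way, therefore has $L^2$ error at most $(\sqrt{0.03}+0.1+0.2)b<b/2$.

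Let $\mu_{j,h}=\mathbb E[\sigma_{j,h}\mid\Pi,\omega]$. Conditional independence removes covariances between sites, and averaging over $\xi$ removes those within a site. Thus

$$\sum_j\sum_{h\in G}\mathbb E[1-\mu_{j,h}^2]=\mathbb E\,\mathrm{Var}(Y\mid\Pi,\omega,\xi)\le b^2/4.$$

Sum over the groups. Independence of the signs and Pinsker's inequality give, in nats,

$$H(\Pi)\ge\sum_{j,h}I(\sigma_{j,h};\Pi\mid\omega)\ge\tfrac12\sum_{j,h}\mathbb E\mu_{j,h}^2\ge3V/8.$$

Let $M$ be the expected communication. A nonnegative integer of mean $x$ has entropy at most $\ln(1+x)+x\ln(1+1/x)\le2\sqrt x$. There are at most $V$ stages, so their message counts have entropy at most $2\sqrt{MV}$. Hence $H(\Pi)\le O(M)+2\sqrt{MV}$, which forces $M=\Omega(V)$. ∎

The MLE ignores the order of the data. So in the constructions below, the observations between consecutive tests can be reordered to form a stage. Observations that are not assigned to a site go to site 1.

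### 6.2 Dependence on the Number of Variables

Greedy coloring in topological order splits the nodes into $d+1$ independent sets. Let $n'=\lceil n/(d+1)\rceil$.

**Theorem 2.** *Suppose that $\epsilon^2k\le c$ and $m\ge(kN/\epsilon)^{1/c}$. For every graph, an $(\epsilon,p)$-tracker needs*

$$\Omega\Big(n'\sqrt{\min\{n',\log(1/p)\}}\ \frac{\sqrt k}{\epsilon}\log m\Big)\ \text{bits}.$$

*Proof.* Let $\ell=\min\{n',\lceil\log_4(1/p)\rceil\}$ and $\beta=320\,\epsilon\sqrt{k/\ell}$. Choose an independent set $I$ whose size is a multiple of $\ell$ and at least $n'/2$. Split it into sets of size $\ell$. Variables outside $I$ will always be 0. Variables in $I$ use two values, which we write as $\pm1$.

Begin with $\Theta(\sqrt m)$ observations, in pairs that are opposite on $I$. Include every sign pattern on the $I$-parents of every other node. From then on, $\hat P$ makes the variables in $I$ independent, with their empirical means $y_i$.

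Repeat the following block while the length stays at most $m$. If the stream has length $t$, site $j$ receives $w=\lceil\beta t/k\rceil$ copies of a fresh sign vector $\sigma_j\in\{\pm1\}^I$. Each set of $\ell$ coordinates is a group and is now tested. Then site $j$ receives $w$ copies of $-\sigma_j$, which resets all means to zero. A block multiplies the length by at most $1+4\beta$, so there are $\Omega(\beta^{-1}\log m)$ blocks.

At a test, $y_i=\alpha\sum_j\sigma_{j,i}$, where $\alpha=w/(t+kw)$ satisfies $\beta/2\le k\alpha\le2\beta\le1/2$. For a group $G$, let $E_\xi$ be the event that its variables equal $\xi$. Then $\hat P(E_{\pm\xi})\ge4^{-\ell}\ge p/4$, so two queries determine

$$\tfrac12\ln\frac{\hat P(E_\xi)}{\hat P(E_{-\xi})}=\sum_{i\in G}\xi_i\operatorname{artanh}y_i=\alpha Y+\sum_{i\in G}\xi_ir_i$$

within $8\epsilon\le0.05\,\alpha\sqrt{k\ell}$. Here $|r_i|\le|y_i|^3\le4\beta^2|y_i|$. The last sum has $L^2$ norm at most $4\beta^2\alpha\sqrt{k\ell}$. Its magnitude therefore exceeds $0.05\,\alpha\sqrt{k\ell}$ with probability at most $(80\beta^2)^2$.

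For small $c$, Lemma 8 applies with $V=\Omega(kn'\beta^{-1}\log m)$. ∎

### 6.3 Dependence on Compelled Parents

Fix a set $S$ for which $\mathcal C=\{i:S_i=S\}$ is nonempty, and let $R=|\mathrm{dom}(S)|$. Induction on (2) shows that

$$\mathrm{par}(i)\setminus S\subseteq\mathcal C\quad\text{for every }i\in\mathcal C.\tag{5}$$

The next lemma explains why compelled parents are expensive. Their values can be made likely in the model, one after another, while remaining rare in the data.

**Lemma 9.** *Let $\gamma=100n$ and $m\ge\gamma^{8R}$. There are a set $\mathcal U\subseteq\mathrm{dom}(S)$ with $|\mathcal U|\ge R/4$ and a stream of length at most $m$ with one phase for each $s\in\mathcal U$, as follows.*

*Phase $s$ consists of a fixed prefix and then a payload of at most $\sqrt m$ observations. Payload observations equal $s$ on $S$, are arbitrary on $\mathcal C$, and are 0 elsewhere. Throughout this payload, $\hat P(s)\ge1/5$. The earlier observations that agree with $s$ form a fixed collection of size at most $m^{1/8}$.*

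*Proof.* If $S=\emptyset$, use one phase with no prefix. Assume now that $S\ne\emptyset$.

*Finding two nonadjacent parents.* Let $v_0=\min\mathcal C$, so that $\mathrm{par}(v_0)=S$ by (5). Define $v_{l+1}=\max\mathrm{par}(v_l)$. Stop at the first $r$ for which $\mathrm{par}(v_r)$ is empty or is not contained in $\mathrm{fam}(v_{r+1})$. Two facts follow.

(a) If $i\in S$ and $i<v_l$ with $l\le r$, then $i$ is a parent of each of $v_0,\dots,v_l$. This follows by iterating $\mathrm{par}(v_h)\subseteq\mathrm{fam}(v_{h+1})$.

(b) For $1\le l\le r$, we have $\mathrm{par}(v_l)\not\subseteq S$. Otherwise (a) and (2) give $S_{v_l}=\dots=S_{v_1}=S_{v_0}=S$. This is impossible, because $v_1\in S$ and $v_1\notin S_{v_1}$.

In particular $\mathrm{par}(v_r)$ is nonempty. So $v_r$ has a last parent $a$ and another parent $b\notin\mathrm{fam}(a)$. Put $\mathcal V=\{v_1,\dots,v_r\}$ and $\mathcal B=\{1,\dots,a\}$. The set $\mathcal B\cup\mathcal V$ contains $S$, is closed under taking parents, and is disjoint from $\mathcal C$.

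*Targets and decoys.* The *target* $z_s$ is the observation that equals $s$ on $S$ and 1 elsewhere. If $r\ge1$, let $v^*=\min(\mathcal V\cap S)$ and discard those $s$ with $s(v^*)=0$. Among the remaining $s$, keep those for which $z_s(a)+z_s(b)$ has the more common parity. They form $\mathcal U$, and $|\mathcal U|\ge R/4$.

Each $s\in\mathcal U$ has two *decoys*. Both are obtained from $z_s$ by setting $\mathcal V$ to 0. One then changes the parity of coordinate $a$, and the other changes the parity of coordinate $b$.

No decoy agrees with a member of $\mathcal U$. If $r=0$, this follows from the parity of $a,b\in S$. Otherwise it follows from coordinate $v^*$.

Moreover, for $1\le l\le r$, no decoy or payload observation agrees with any $z_s$, $s\in\mathcal U$, on $\mathrm{par}(v_l)$. For payloads this follows from (b). For decoys there are three cases.

- If $l=r$, the parity of the sum of coordinates $a$ and $b$ differs.
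- If $l<r$ and $v_{l+1}\notin S$, coordinate $v_{l+1}$ differs.
- If $l<r$ and $v_{l+1}\in S$, then $v^*\in\mathrm{par}(v_l)$ by (a), and coordinate $v^*$ differs.

*The phases.* Let $M=\lceil\sqrt m\rceil$. The prefix of the $t$th phase has $\gamma^t$ copies of its target and $\gamma^tM$ copies of each of its decoys. Apart from these decoys, there are at most $5\gamma^{t-1}M$ observations up to the end of the phase. So the total length is at most $3\gamma^RM\le m$. Before the payload, only the $\gamma^t\le m^{1/8}$ current targets agree with $s$.

Consider the rows selected by $z_s$. For $i\in\mathcal V$, the row contains only targets, and the current target makes up a fraction at least $1-1/(20n)$ of them.

For $i\in\mathcal B$, the row contains the current decoy that changes $a$, since $a\notin\mathrm{par}(i)$. So current decoys make up a fraction at least $1-1/(20n)$ of the row. If $i\notin\{a,b\}$, they all have the value $z_s(i)$. If $i\in\{a,b\}$, both decoys lie in the row, because $a$ and $b$ are nonadjacent, and one of them has the value $z_s(i)$.

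Multiplying over $\mathcal B\cup\mathcal V$ gives $\hat P(s)\ge\frac14\big(1-\frac1{20n}\big)^n\ge\frac15$. ∎

**Theorem 3.** *Suppose that $\epsilon^2k(1+pN_i/R)\le c$ for all $i\in\mathcal C$, and that $m\ge(kN/\epsilon)^{R/c}$. An $(\epsilon,p)$-tracker needs*

$$\Omega\Big(\frac1{d+1}\sum_{i\in\mathcal C}\min\big\{N_i,\sqrt{N_iR/p}\big\}\ \frac{\sqrt k}{\epsilon}\log m\Big)\ \text{bits}.$$

*Proof.* Choose an independent set $I\subseteq\mathcal C$ that carries at least a $1/(d+1)$ fraction of the sum. Put $D_i=N_i/R$. We describe the payload of one phase $s$ in Lemma 9.

*A template.* Take a list of $\tau=\Theta(N\log N)$ payload observations, with $\tau\ge N$. Fix their values on $\mathcal C\setminus I$ so that, for each $i\in I$, every row $u$ extending $s$ occurs between $\tau J_i/(2D_i)$ and $2\tau J_i/D_i$ times. Uniform random values achieve this, by (5) and a Chernoff bound.

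In each such row, form $\lfloor J_i/2\rfloor$ disjoint *pairs* of cells, and label the cells of each pair $\pm1$. Table $i$ has at least $D_i/3$ pairs. Reserve for each pair its own $a_i=\lfloor\tau/D_i\rfloor$ observations in that row. One sign per pair decides which of its two cells these observations enter. Spread the row's other observations evenly over its cells. Each cell then receives at most $4\tau/D_i$ observations of the template.

Split the pairs into sets of size $\ell_i=\lceil pD_i/3\rceil$. This uses at least half of them, and the rest keep the sign $+1$.

*The schedule.* In a *round*, each site receives one copy of the template, filled in with its own signs. For each power of two $T\in[m^{1/8},m^{1/4}]$, rounds $T+1,\dots,2T$ form an *epoch*. The payload has at most $2m^{1/4}k\tau\le\sqrt m$ observations.

For each $i\in I$ separately, cut the epoch into blocks of $2L_i$ rounds, where $L_i=\lceil3000\,\epsilon\sqrt{k\ell_i}\,T\rceil$. By our assumptions there are $\Omega(1/(\epsilon\sqrt{k\ell_i}))$ complete blocks. In a block, each site draws one fresh sign per pair. It uses these signs for $L_i$ rounds and their negatives for the next $L_i$ rounds. Outside the blocks it uses $+1$. The fresh signs of each set of $\ell_i$ pairs form a group, tested at the middle of the block.

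*The tests.* Given $\xi$, let $E$ be the union of the $\ell_i$ cells that $\xi$ selects, and let $F(E)$ be their total count. Completed blocks contribute equally to both cells of a pair. So

$$F(E)=\tfrac12a_iL_iY+(\text{a quantity independent of the signs}).$$

By Lemma 1, $\hat P(E)=\hat P(s)F(E)/F(s)$. Neither $F(s)$ nor $\hat P(s)$ depends on the signs, since $\mathcal C$ contains no ancestor of $S$.

We have $Tk\tau\le F(s)\le3Tk\tau$ and $F(E)/F(s)\le4\ell_i/D_i+1/\tau\le5\ell_i/D_i$. Also $p\le3\ell_i/D_i$. So a successful answer has error at most $5\epsilon\ell_i/D_i$. Using $\hat P(s)\ge1/5$ and $a_i\ge\tau/(2D_i)$, it determines $Y$ within

$$\frac{5\epsilon\ell_i}{D_i}\cdot15\,Tk\tau\cdot\frac2{a_iL_i}\ \le\ \frac{300\,\epsilon\,\ell_ikT}{L_i}\ \le\ 0.1\sqrt{k\ell_i}.$$

Lemma 8 now applies. There are at least $R/4$ phases, each with $\Omega(\log m)$ epochs, so

$$V=\Omega\Big(\sum_{i\in I}\frac{N_i}{\sqrt{\ell_i}}\cdot\frac{\sqrt k}{\epsilon}\log m\Big).$$

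Substituting $\ell_i\le1+pN_i/R$ proves the theorem. ∎

**Comparison with HYBRID.** Under the hypotheses of Theorems 2 and 3, the number of bits sent by HYBRID is optimal in the following cases.

- For bounded tables and $2^{-n}\le p\le1/2$, it is optimal within a factor $O(\log(kN))$.
- For decomposable graphs and constant $p$, it is optimal within a factor $O((d+1)\log(kN))$.
- For each fixed graph with arbitrary domain sizes and constant $p$, it is optimal within a factor $O(\log(kN))$. Here we apply Theorem 3 to the set $S$ with the largest sum, so the constant depends on the graph.

For example, take the graph $1\to3\leftarrow2$, where variables 1 and 2 have $J$ values and variable 3 is binary. Both edges are compelled, and for constant $p$ the leading factor is $J^2$. Adding the edge $1\to2$ gives a larger model that is decomposable, and its leading factor is only $J$.

## 7 Conclusion

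The precision needed in the parameters of a Bayesian network is governed by the probability of the query, provided that the errors are independent and unbiased. Such parameters can be maintained over a distributed stream at a constant factor over the cost of the underlying counters. For likely events, this removes the $\sqrt n$ overhead and gives a square-root saving in table size for every parent that is not compelled.

Some gaps remain. (1) For general graphs with large tables, Theorem 3 treats one set of compelled parents at a time, and we have not shown that the costs of different sets add. (2) That theorem needs a stream length exponential in $R$, so shorter streams may be cheaper. (3) We have not determined the optimal cost when the term $kN$ dominates.
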